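# The Regret of Redeploying Policies Without Ever Getting Worse

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Counterfactual Risk Minimization (SCRM) learns a policy from logged bandit feedback, deploys it, and repeats. We ask what it costs to guarantee, with probability $1-\delta$, that no deployment in a run of $n$ samples is worse than the one before. For smooth parametric policies we find the answer with its leading constant. With $\ell=\log((\log n)/\delta)$, the optimal expected regret is asymptotic to $4(1-\delta)\kappa\,\ell\log n/\log\ell$. For fixed $\delta$, its order is $\log n\,\log\log n/\log\log\log n$. Here $\kappa$ is the *smallest* eigenvalue of the matrix whose trace governs ordinary excess risk. Our learner redeploys rarely and leaves in each model a deliberate defect that is cheap to detect. Changing the model at every doubling of the sample size is suboptimal in order. If a vanishing share of traffic may stay on the logging policy, the optimal order drops to $\sqrt\ell\log n$.

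## 1. Introduction

Counterfactual risk minimization improves a logging policy using only the data that this policy produced (Bottou et al., 2013; Swaminathan & Joachims, 2015). Zenati et al. (2023) made the procedure sequential. Their method, SCRM, deploys each learned model on a batch twice as large as the last. Under a Hölderian error bound with exponent one, its regret is $O(\log^2 n)$.

SCRM penalizes the variance of an estimator that is centered at the deployed model $\theta_m$. Up to terms that do not depend on $\theta$, its objective is an upper confidence bound on the change in risk $L(\theta)-L(\theta_m)$. This suggests asking for an exact guarantee: *every redeployment should be at least as good as the model it replaces*. Improvements shrink along with the error bars, so the guarantee remains a constraint however large the sample is.

We determine the regret that this guarantee forces. In the table, $\ell=\log((\log n)/\delta)$ and $\kappa$ is defined in Eq. (2).

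| Learner | Optimal expected regret |
|---|---|
| No safety requirement | $\Theta(\log n)$ |
| Safe, may deploy mixtures of models | $\Theta(\sqrt\ell\,\log n)$ |
| Safe, deploys one model at a time | $\sim 4(1-\delta)\kappa\,\ell\log n/\log\ell$ |
| Safe, deploys a new single model at every doubling | $\Omega(\ell\log n)$ |

The first row is classical, and the other three are our contribution. The upper bounds come from handicapping each candidate on purpose, so that its successor is easy to certify. The lower bounds come from reading each safe redeployment as a one-sided confidence statement about the environment.

## 2. Related Work

Haddouche & Sakhi (2026) and Girard et al. (2026) extend SCRM to reuse past data and to weaken overlap. The latter obtain regret $O(\log^2 n)$ for parametric classes. These guarantees concern excess risk and regret, and do not assert that successive risks decrease.

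Improvement at every update is a long-standing goal in reinforcement learning (Kakade & Langford, 2002; Papini et al., 2022). We take from Thomas et al. (2015) the scheme of fitting a candidate and testing it on held-out data. Wang (2026) studies the optimal certification of a policy improvement and shows that the efficient variance governs it when the improvement is small. We optimize the whole sequence of policies to be certified. Conservative bandits (Wu et al., 2016) compare with a fixed baseline, and markdown pricing (Jia et al., 2022) requires the actions to be monotone rather than their risks.

In supervised learning, Viering et al. (2019) asked for learners with monotone risk. Mhammedi (2021), the closest work to ours, obtains monotonicity with high probability together with fast rates, using time-uniform bounds. An excess risk of order $\ell/t$ at time $t$, the natural scale of such bounds, sums to $\ell\log n$. We show that this can be beaten in our setting, and by exactly how much. Bousquet et al. (2022) obtain monotonicity in expectation for classification, and also create slack by perturbing the learner slightly.

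The iterated logarithm in sequential testing goes back to Farrell (1964); see also Duchi & Haque (2024). Chen & Li (2015) show that it is paid at most scales when testing a sign. Lemma B.2 is an analogue for half-spaces chosen by the learner. Our hard environments form a least favorable submodel in the usual sense (van der Vaart, 1998, Chapter 25).

## 3. Safe Sequential Designs

**Notations.** We write $\mathbb E_\theta$ for the expectation over a sample $(x,a,y)$ collected with $\pi_\theta$, and $\|v\|_A^2=v^\top Av$. The positive constants $c,C$ may change between lines. They may depend on the policy class and the environment, but not on $n$.

### 3.1 Background

Contexts and actions lie in Euclidean spaces. An environment $P$ consists of a context law and a conditional law for the loss $y\in[-1,0]$, with mean $\mu(x,a)$. A model $\theta\in\Theta$ draws actions from a density $\pi_\theta(\cdot|x)$. Its risk is $L(\theta)=\mathbb E_\theta[y]$ and its excess risk is $\Delta(\theta)=L(\theta)-\min L$. The logging model is $\theta_0$.

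**Assumption 3.1 (Smooth policies).** The set $\Theta\subset\mathbb R^d$ is compact and convex, and the policies share their support. The weights $w_\theta=\pi_\theta/\pi_{\theta_0}$ lie in $[1/W,W]$ and have uniformly bounded derivatives in $\theta$ up to order three.

This covers softmax policies with bounded features. For a loss predictor $f$ with values in $[-1,0]$, define the doubly robust gradient (Dudík et al., 2011)

$$\phi_{\theta,f}=\nabla\log\pi_\theta(a|x)\,\big(y-f(x,a)\big)+\int\nabla\pi_\theta(a'|x)f(x,a')\,da'.$$

**Assumption 3.2 (Regular environment).** The risk has a unique minimizer $\theta^*\neq\theta_0$, which is interior to $\Theta$. With $\phi=\phi_{\theta^*,\mu}$, the matrices $H=\nabla^2L(\theta^*)$ and $\Sigma=\mathbb E_{\theta^*}[\phi\phi^\top]$ are positive definite.

We assume no model for $\mu$. By compactness,

$$c\|\theta-\theta^*\|^2\le\Delta(\theta)\le C\|\theta-\theta^*\|^2,\tag{1}$$

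so the Hölderian error bound of Zenati et al. (2023) holds with exponent one. An efficient estimator based on $N$ samples from $\pi_{\theta^*}$ has asymptotic excess risk $\operatorname{tr}(H^{-1}\Sigma)/(2N)$. Safe learning depends instead on

$$\kappa=\lambda_{\min}(H^{-1}\Sigma)=\min_{u\ne0}\frac{u^\top\Sigma u}{u^\top Hu}.\tag{2}$$

### 3.2 Safe Redeployment

A learner knows the policy class and the horizon $n\ge3$, and may randomize. It uses the first $t-1$ samples to choose the deployment $\vartheta_t$ that collects sample $t$, with $\vartheta_1=\theta_0$. A *proper* learner chooses $\vartheta_t\in\Theta$. A *mixture* learner chooses a distribution on $\Theta$, whose policy and risk are the corresponding averages.

**Definition 3.1 (Regret and safety).** The regret is $R_n=\sum_{t=1}^n\Delta(\vartheta_t)$. A run is monotone on the event

$$\mathcal M=\{L(\vartheta_1)\ge L(\vartheta_2)\ge\dots\ge L(\vartheta_n)\}.$$

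A learner is $\delta$-safe on a set of environments if $\mathbb P(\mathcal M)\ge1-\delta$ in each of them.

Limits are taken as $n\to\infty$, with $\delta=\delta_n\le1/2$ and $\log(1/\delta)=O(\log n)$. We set

$$\ell=\log\frac{\log n}{\delta},\qquad K_n=\frac{\log n}{\log\ell}.$$

Thus $\ell\to\infty$ and $\ell=O(\log n)$.

**Example 3.1 (Actions on a circle).** Let $\pi_\theta(a)\propto1+\frac12\cos(a-\theta)$ with $\Theta=[-1,1]$, and let $-y$ be Bernoulli with mean $\frac12(1+\cos(a-\theta^*))$. Then $L(\theta)=-\frac12-\frac18\cos(\theta-\theta^*)$. Both assumptions hold for any interior $\theta^*\ne\theta_0$.

An informal calculation in this scalar case explains the rate. A model at a small distance $\rho$ from $\theta^*$ loses $H\rho^2/2$ per sample. The estimated gain from moving to $\theta^*$ has standard deviation $\rho\sqrt{\Sigma/N}$, so it becomes significant at level $e^{-\ell}$ when $N\approx8\Sigma\ell/(H\rho)^2$. The regret paid by then is $4\ell\Sigma/H$, whatever $\rho$ is. Those samples also locate $\theta^*$ to within order $\rho/\sqrt\ell$. One certificate can therefore divide the excess risk by about $\ell$, and about $K_n$ certificates suffice.

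## 4. Guarantees for Safe Learning

### 4.1 Certifying an Improvement

Suppose that $\theta$ is deployed and $\theta'$ is a candidate. The variable

$$Z=\Big(\frac{\pi_{\theta'}(a|x)}{\pi_\theta(a|x)}-1\Big)\big(y-f(x,a)\big)+\int(\pi_{\theta'}-\pi_\theta)(a'|x)f(x,a')\,da'$$

has mean $L(\theta')-L(\theta)$. It satisfies $|Z|\le B\|\theta'-\theta\|$, where $B=(W+1)\sup\|\nabla w_\theta\|$ is known. From $N$ fresh samples, with mean $\bar Z$ and sample variance $\hat V$, we form

$$U=\bar Z+\sqrt{\frac{2(\ell+1)\hat V}{N}}+\frac{5B\|\theta'-\theta\|(\ell+1)}{N-1}.\tag{3}$$

This is a variance-penalized objective like that of SCRM. We use it only to accept or reject a candidate.

### 4.2 Learning Strategy

In several dimensions, the calculation of Example 3.1 gives a cost of $4\ell\,u^\top\Sigma u/u^\top Hu$ for removing an error in direction $u$. The learner can choose this direction by adding an offset that dominates its estimation error. Algorithm 1 does so, with a slack parameter $\eta\in(0,1/10]$.

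The *IPS minimizer* of a sample collected with a policy $\pi$ is a minimizer over $\Theta$ of the empirical mean of $y\,\pi_\theta/\pi$.

**Algorithm 1 (Safe redeployment with an offset).** Set $n_0=8\lceil\sqrt\ell\log n\rceil$, $\tau=2+\lceil\ell^{1-\eta}\rceil$ and $n_m=n_0\tau^m$.

*Pilot.* Collect $n_0$ samples with $\theta_0$.

1. On the first half, compute the IPS minimizer $\bar\theta$ and a universally $L^2$-consistent estimate $f$ of $\mu$ (Stone, 1977), clipped to $[-1,0]$.
2. On the second half, let $\hat H$ and $\hat\Sigma$ be the empirical means of $y\nabla^2w_{\bar\theta}$ and $w_{\bar\theta}\,\phi_{\bar\theta,f}\phi_{\bar\theta,f}^\top$.
3. Let $\hat u$ minimize $u^\top\hat\Sigma u$ subject to $u^\top\hat Hu=1$, and let $\hat\kappa$ be the minimum. Set both to zero if $\hat H$ is not positive definite. Put $\rho_m=(1+2\eta)\sqrt{8\hat\kappa\ell/n_m}$.

*Rollouts.* For $m=0,1,\dots$, until $n$ samples have been used:

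1. Collect $n_m$ samples with $\theta_m$.
2. Let $\hat\theta_m$ be the IPS minimizer of the first $\lceil\eta n_m\rceil$ of them. The candidate $\tilde\theta_{m+1}$ is the projection of $\hat\theta_m+\rho_{m+1}\hat u$ onto $\Theta$.
3. Compute (3) on the remaining samples. Set $\theta_{m+1}=\tilde\theta_{m+1}$ if $U\le0$, and $\theta_{m+1}=\theta_m$ otherwise.

### 4.3 Regret Upper Bounds

**Proposition 4.1 (Proper learners).** *Under Assumption 3.1, Algorithm 1 is $\delta$-safe in every environment. If Assumption 3.2 also holds, then*

$$\limsup_{n\to\infty}\frac{\mathbb E[R_n]}{\ell K_n}\le4\kappa\,\frac{(1+2\eta)^2}{1-\eta}.$$

A mixture learner has a better handicap available. An offset that adds $\alpha$ to the risk changes the importance weights by order $\sqrt\alpha$. Keeping a share $\alpha$ of the traffic on the logging policy adds a comparable risk but changes the weights only by order $\alpha$.

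**Algorithm 2 (Safe redeployment with a hold-back).** With $n_0$ as above, set $n_m=n_03^m$ and $\alpha_m=\sqrt\ell/n_m$. Start from $\pi=\pi_{\theta_0}$. In rollout $m$:

1. Collect $n_m$ samples with $\pi$, and let $\hat\theta_m$ be the IPS minimizer of the first half.
2. Form $\tilde\pi_{m+1}=(1-\alpha_{m+1})\pi_{\hat\theta_m}+\alpha_{m+1}\pi_{\theta_0}$, and let $D=\sup|\tilde\pi_{m+1}/\pi-1|$.
3. On the other $N=n_m/2$ samples, average $Z=y(\tilde\pi_{m+1}/\pi-1)$. Replace $\pi$ by $\tilde\pi_{m+1}$ if $\bar Z+D\sqrt{2\ell/N}\le0$.

**Proposition 4.2 (Mixture learners).** *Under Assumption 3.1, Algorithm 2 is $\delta$-safe in every environment. If Assumption 3.2 also holds, then $\mathbb E[R_n]=O(\sqrt\ell\log n)$.*

Both propositions are proved in Appendix A.

## 5. Lower Bound Analysis

A learner can do well in one environment by guessing $\theta^*$, so lower bounds must involve nearby environments. Fix $P$ under Assumptions 3.1 and 3.2, and let $\psi=\Sigma^{-1/2}\phi$. This function is bounded. Its conditional mean $\bar\psi(x)=\mathbb E[\psi\,|\,x,a]$ does not depend on $a$, and $\mathbb E[\bar\psi]=\Sigma^{-1/2}\nabla L(\theta^*)=0$.

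For small $h\in\mathbb R^d$, define the environment $P_h$ by multiplying the context law by $1+h^\top\bar\psi$ and the conditional loss law by $(1+h^\top\psi)/(1+h^\top\bar\psi)$. Under every policy, the density of a sample is then multiplied by $1+h^\top\psi$.

Let $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to a run in $P_h$, with $h$ uniform on the ball $\mathbb B_\epsilon$ of radius $\epsilon$. Regret and monotonicity are measured in $P_h$. The following results apply to any sequence of learners that are $\delta$-safe on $\{P_h:h\in\mathbb B_{2\epsilon}\}$, even if they know $P$.

**Proposition 5.1 (Proper learners).** *For every $\zeta\in(0,1)$ and all sufficiently small $\epsilon$, safe proper learners satisfy*

$$\bar{\mathbb P}\Big(\mathcal M\ \text{ and }\ R_n\le(1-\zeta)\,4\kappa\,\ell K_n\Big)\to0.$$

Let $S_n$ count the intervals $(2^{k-1},2^k]\subset[\sqrt n,n]$ that contain a time $t$ with $\vartheta_{t+1}\ne\vartheta_t$.

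**Proposition 5.2 (Frequent redeployment).** *For all sufficiently small $\epsilon$ and every $a>0$, safe proper learners satisfy*

$$\bar{\mathbb P}\Big(\mathcal M,\ \ S_n\ge a\log n,\ \ R_n\le\tfrac15a\kappa\,\ell\log n\Big)\to0.$$

**Proposition 5.3 (Mixture learners).** *For all sufficiently small $\epsilon$, safe mixture learners satisfy $\bar{\mathbb E}[R_n]\ge c\sqrt\ell\log n$ for large $n$.*

The proofs are in Appendix B.

**Discussion.** Proposition 5.1 gives $\bar{\mathbb E}[R_n]\ge(1-\delta-o(1))(1-\zeta)4\kappa\ell K_n$. Passing to a subsequence, the same bound holds in $P_h$ for almost every $h\in\mathbb B_\epsilon$. These environments satisfy Assumption 3.2, and their constants (2) tend to $\kappa$ as $h\to0$. Hence the constant $4\kappa$ of Proposition 4.1 is optimal when $\delta\to0$.

For fixed $\delta$, the factor $1-\delta$ is also attained. With probability $(1-\eta)\delta$, ignore safety and deploy IPS minimizers on doubling batches, which costs $O(\log n)$ by Lemma A.1. Otherwise run Algorithm 1 at level $\eta\delta$, which changes $\ell$ by a constant. Since $\eta$ and $\zeta$ are arbitrary, this gives the third row of the table.

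At $\delta=1/n$, the three safe rows have orders $\log^{3/2}n$, $\log^2n/\log\log n$ and at least $\log^2n$. The last is the order of the SCRM guarantee.

## 6. Discussions

Monotone improvement raises the regret by an unbounded factor, even at a fixed confidence level. For proper learners, the leading cost depends on the direction in which errors are cheapest to detect, and not on the number of parameters. Mixtures reduce the order of this cost.

Our assumptions are stronger than the Hölderian error bound alone. Safety holds at every sample size, but the regret bounds are asymptotic, and $\log\ell$ grows very slowly. We report no experiments and make no claim about gains at practical sample sizes. We have not determined the leading constant for mixture learners.

## References

- Bottou, L., et al. Counterfactual reasoning and learning systems: the example of computational advertising. *JMLR*, 2013.
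- Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. Monotone learning. *COLT*, 2022.
- Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
- Duchi, J. and Haque, S. An information-theoretic lower bound in time-uniform estimation. *COLT*, 2024.
- Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.
- Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
- Girard, S., Bibaut, A., Vie, J.-J., Gretton, A., Kallus, N., and Zenati, H. Fast best-in-class regret for contextual bandits. *UAI*, 2026.
- Haddouche, M. and Sakhi, O. Sequential off-policy learning with logarithmic smoothing. *AISTATS*, 2026.
- Jia, S., Li, A., and Ravi, R. Dynamic pricing with monotonicity constraint under unknown parametric demand model. *NeurIPS*, 2022.
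- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- Mhammedi, Z. Risk monotonicity in statistical learning. *NeurIPS*, 2021.
- Papini, M., Pirotta, M., and Restelli, M. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.
- Stone, C. J. Consistent nonparametric regression. *Ann. Statist.*, 1977.
- Swaminathan, A. and Joachims, T. Counterfactual risk minimization: learning from logged bandit feedback. *ICML*, 2015.
- Thomas, P., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015.
- van der Vaart, A. W. *Asymptotic Statistics*. Cambridge University Press, 1998.
- Viering, T., Mey, A., and Loog, M. Open problem: monotonicity of learning. *COLT*, 2019.
- Wang, R. The certification exponent: instance-optimal sequential certification of policy improvement from history dependent logs. arXiv:2610.24345, 2026.
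- Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.
- Zenati, H., Diemert, E., Martin, M., Mairal, J., and Gaillard, P. Sequential counterfactual risk minimization. *ICML*, 2023.

## A. Analysis Details: Upper Bounds

In this appendix, constants may depend on $\eta$. The regret arguments assume that $n$ is large.

### A.1 Estimation and Safety

**Lemma A.1.** *The IPS minimizer $\hat\theta$ of $N$ samples from any fixed mixture of models satisfies $\mathbb P(\|\hat\theta-\theta^*\|>r)\le Ce^{-cNr^2}$.*

*Proof.* Let $\hat L$ be the empirical objective and $G=\sup_\theta\|\nabla\hat L(\theta)-\nabla L(\theta)\|$. By (1) and the convexity of $\Theta$,

$$c\|\hat\theta-\theta^*\|^2\le(L-\hat L)(\hat\theta)-(L-\hat L)(\theta^*)\le G\|\hat\theta-\theta^*\|.$$

The summands of $\nabla\hat L$ are uniformly bounded and Lipschitz in $\theta$, so Dudley's entropy bound gives $\mathbb E[G]\le C/\sqrt N$. The bounded differences inequality gives the tail bound. ∎

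**Safety of both algorithms.** Theorem 4 of Maurer & Pontil (2009) concerns $N\ge2$ i.i.d. variables in an interval of length $b$. It states that, with probability at least $1-2e^{-s}$,

$$\mathbb E[Z]\le\bar Z+\sqrt{2s\hat V/N}+\frac{7bs}{3(N-1)}.$$

Apply it with $s=\ell+1$, conditionally on everything before the test sample. Each test of Algorithm 1 then accepts a worse model with probability at most $e^{-\ell}=\delta/\log n$. Hoeffding's inequality gives the same bound for Algorithm 2. Since $n_m\ge3^{m+1}$, there are at most $\log n$ tests, and a union bound concludes.

### A.2 Regret in Proposition 4.1

**Step: The pilot.** Define $\Sigma_f$ and $\kappa_f$ like $\Sigma$ and $\kappa$, with $\phi_{\theta^*,f}$ in place of $\phi$. Under $\pi_{\theta^*}$, the difference $\phi_{\theta^*,f}-\phi$ is a function of $(x,a)$ with mean zero given $x$. It is therefore orthogonal to $\phi$, and

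$$\Sigma\preceq\Sigma_f\preceq\Sigma+C\,\mathbb E_{\theta_0}[(f-\mu)^2]\,I.$$

Thus $\kappa\le\kappa_f\le C$, and $\mathbb E[\kappa_f]\to\kappa$ by consistency.

By Lemma A.1 and Hoeffding's inequality, $\hat H-H$ and $\hat\Sigma-\Sigma_f$ are $O(\ell^{-1/8})$, except with probability $C\exp(-cn_0\ell^{-1/4})=o(1/n)$. This exception adds $o(1)$ to the expected regret. We condition on any pilot outside it, so that

$$\hat\kappa=\kappa_f+o(1),\qquad\hat u^\top H\hat u=1+o(1),\qquad\hat u^\top\Sigma_f\hat u=\kappa_f+o(1).$$

All $o(\cdot)$ terms are uniform in such pilots and in $m$. Note that $\ell/n_0\to0$, so $\rho_m\le\rho_0\to0$.

**Step: Accuracy of candidates.** Say that $\theta$ is *on schedule at $m$* if

$$\|\theta-\theta^*-\rho_m\hat u\|\le\ell^{-\eta/4}\rho_m.$$

The point $\theta^*+\rho_{m+1}\hat u$ lies in $\Theta$, so projection does not increase the distance to it. By Lemma A.1, given the past, $\tilde\theta_{m+1}$ is on schedule at $m+1$ except with probability

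$$C\exp(-cn_m\ell^{-\eta/2}\rho_{m+1}^2)\le C\exp(-c\ell^{\eta/2}).$$

**Step: Power of the test.** Let $p_n=\exp(-\ell^{\eta/4})$. We claim that, given the past, the test of rollout $m$ accepts with probability at least $1-p_n$ in each of two cases:

- (i) $n_m\Delta(\theta_m)\ge C_1\ell$, for a large constant $C_1$;
- (ii) $\theta_m$ is on schedule at $m$.

Condition on a candidate $\tilde\theta=\tilde\theta_{m+1}$ that is on schedule. Then $\|\tilde\theta-\theta^*\|=o(\rho_m)$ and $\Delta(\tilde\theta)=o(\ell/n_m)$. Put $D=\|\tilde\theta-\theta_m\|$. Hoeffding's inequality for $Z$ and $Z^2$ shows that, except with probability $Ce^{-c\sqrt\ell}$,

$$\bar Z\le\mathbb E[Z]+D\ell^{1/4}/\sqrt N,\qquad\hat V\le\mathbb E[Z^2]+o(D^2).$$

Since $N=(1-\eta+o(1))n_m$, this gives

$$U\le-\Delta(\theta_m)+\sqrt{\frac{2\ell\,\mathbb E[Z^2]}{(1-\eta)n_m}}+o\Big(\frac\ell{n_m}+D\sqrt{\frac\ell{n_m}}\Big).$$

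In case (i), $\mathbb E[Z^2]\le B^2D^2\le C\Delta(\theta_m)$, so $U<0$ if $C_1$ is large.

In case (ii), $\theta_m-\tilde\theta=\rho_m(\hat u+o(1))$. Taylor expansion gives $Z=-\rho_m(\hat u^\top\phi_{\theta^*,f}+o(1))$, and $\pi_{\theta_m}/\pi_{\theta^*}\to1$, both uniformly in the sample. Hence $\mathbb E[Z^2]=(\kappa_f+o(1))\rho_m^2$, while $\Delta(\theta_m)=(\frac12+o(1))\rho_m^2$. Therefore

$$U\le\frac{\rho_m^2}{2}\Big(-1+\frac1{(1+2\eta)\sqrt{1-\eta}}+o(1)\Big)<0.$$

The exceptional probabilities sum to at most $p_n$, which proves the claim.

**Step: Summing over candidates.** Let $T_m$ be the total regret incurred while $\tilde\theta_m$ is deployed, with $T_m=0$ if it is rejected. Write $\Delta=\Delta(\tilde\theta_m)$, and condition on the past at the start of rollout $m$.

If the candidate is on schedule, case (ii) applies at rollout $m$, and case (i) applies at every later rollout in which it is still deployed. As $\tau p_n\to0$, the conditional mean of $T_m$ is at most

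$$n_m\Delta\sum_{k\ge0}(\tau p_n)^k=(1+o(1))(1+2\eta)^2\,4\kappa_f\ell.$$

For any other candidate with $\Delta>0$, let $k\ge m$ be the first index with $n_k\Delta\ge C_1\ell$. The costs before $k$ and the expected costs after $k$ are bounded by geometric series. The conditional mean of $T_m$ is thus at most $Cn_k\Delta\le C(\tau\ell+n_m\Delta)$. Lemma A.1 gives $\mathbb E[(n_m\Delta)^2]\le C\ell^2$. By Cauchy–Schwarz, these candidates add at most $C\tau\ell\sqrt{p_n}=o(1)$ to $\mathbb E[T_m]$.

The model $\theta_0$ is in case (i) from the start, so its expected cost, pilot included, is $O(n_0)=o(\ell K_n)$. There are at most $1+\log n/\log\tau\le1+K_n/(1-\eta)$ rollouts. Summing over them and averaging over the pilot concludes the proof. ∎

### A.3 Regret in Proposition 4.2

Let $\Delta_0=\Delta(\theta_0)>0$. Fix $m\ge1$ and put $X=1+\sqrt{n_m}\|\hat\theta_{m-1}-\theta^*\|$. Lemma A.1 gives $\mathbb E[X^4]\le C$. The excess risk of $\tilde\pi_m$ lies between $\alpha_m\Delta_0$ and $C(\sqrt\ell+X^2)/n_m$.

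Suppose that $\tilde\pi_m$ is deployed in rollout $k\ge m$, and let $s=3^{k-m}$. Except with conditional probability $Ce^{-cs}$, we have $\|\hat\theta_k-\theta^*\|\le n_m^{-1/2}$. The new candidate then has excess risk at most $\alpha_m\Delta_0/3+C/n_m\le\alpha_m\Delta_0/2$. Using $\alpha_m\le n_m^{-1/2}$, we obtain

$$\mathbb E[Z]\le-\frac{\alpha_m\Delta_0}2,\qquad D\le\frac{CX}{\sqrt{n_m}},\qquad D\sqrt{\frac{2\ell}N}\le\frac{CX\alpha_m}{\sqrt s}.$$

Once $s\ge CX^2$, the last quantity is at most $\alpha_m\Delta_0/4$, and Hoeffding's inequality bounds the probability of rejection by $\exp(-c\ell s/X^2)$. After adjusting constants, $\tilde\pi_m$ survives rollout $k$ with probability at most $C\exp(-cs/X^2)$, for every $k\ge m$.

Given $X$, the policy $\tilde\pi_m$ therefore collects at most $Cn_mX^2$ samples in expectation. Its expected cost is at most $C\,\mathbb E[X^2(\sqrt\ell+X^2)]\le C\sqrt\ell$.

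While $\pi_{\theta_0}$ is deployed, $D\le C$ and $\ell/n_k\to0$. By the same two inequalities it survives rollout $k$ with probability at most $Ce^{-cn_k}$, so it costs $O(n_0)$. Summing over at most $\log n$ candidates concludes the proof. ∎

## B. Analysis Details: Lower Bounds

Fix $\eta\in(0,1/100]$, and take $\epsilon$ small in terms of $\eta$. Constants that depend on $\eta$ carry a subscript.

### B.1 Local Geometry

The risk in $P_h$ is affine in $h$:

$$L_h(\theta)=L(\theta)+h^\top b(\theta),\qquad b(\theta)=\mathbb E_\theta[y\psi].$$

We use this formula to define $L_h$ for all $h\in\mathbb R^d$, and we extend $b$ to mixtures by averaging. Let $s=\nabla\log\pi_{\theta^*}$ and $g=\mathbb E_{\theta^*}[s\mu\,|\,x]$, so that $\phi=s(y-\mu)+g$. Then

$$\mathbb E_{\theta^*}[y\phi s^\top]=\mathbb E_{\theta^*}[(y-\mu)^2ss^\top]+\mathbb E[gg^\top]=\Sigma.$$

The Jacobian of $b$ at $\theta^*$ is therefore $\Sigma^{1/2}$.

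By compactness and the implicit function theorem, $L_h$ has a unique minimizer $\theta_h^*$ for small $h$, and (1) holds uniformly for its excess risk $\Delta_h$. The Jacobian of $h\mapsto\theta_h^*$ at zero is $-H^{-1}\Sigma^{1/2}$. Hence $h\mapsto b(\theta_h^*)$ is bi-Lipschitz on $\mathbb B_{2\epsilon}$. For $h\in\mathbb B_{2\epsilon}$ and any model or mixture $\vartheta$, Lipschitz continuity and Jensen's inequality give

$$\|b(\vartheta)-b(\theta_h^*)\|\le C\sqrt{\Delta_h(\vartheta)},\qquad\mathbb E_\vartheta[\psi\psi^\top]\preceq\big(1+C\epsilon+C\sqrt{\Delta_h(\vartheta)}\big)I,\tag{4}$$

where the expectation is taken in $P$.

Next, take $\theta\ne\theta'$ in a small ball around $\theta^*$ that contains $\theta_h^*$. Integrating $\nabla L_h$ along the segment between them gives

$$|\Delta_h(\theta)-\Delta_h(\theta')|\le(1+o(1))\|\theta-\theta'\|_H\,\frac{\|\theta-\theta_h^*\|_H+\|\theta'-\theta_h^*\|_H}2,$$

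where $o(1)$ vanishes with $\epsilon$ and the radius of the ball. In the same sense, $\|\theta-\theta_h^*\|_H^2=(2+o(1))\Delta_h(\theta)$ and $\|b(\theta)-b(\theta')\|\ge(1-o(1))\sqrt\kappa\,\|\theta-\theta'\|_H$. For a small enough ball and $\epsilon$, we conclude that

$$\frac{|\Delta_h(\theta)-\Delta_h(\theta')|}{\|b(\theta)-b(\theta')\|}\le\frac{1+\eta}{\sqrt{2\kappa}}\Big(\sqrt{\Delta_h(\theta)}+\sqrt{\Delta_h(\theta')}\Big).\tag{5}$$

From now on, $\Delta_t=\Delta_h(\vartheta_t)$ and $b_t=b(\vartheta_t)$. Summation by parts gives

$$R_n=n\Delta_n+\sum_{t<n}t(\Delta_t-\Delta_{t+1}),\tag{6}$$

and every term is nonnegative on $\mathcal M$.

### B.2 Two Lemmas

The first lemma says that a learner is rarely much closer to the optimum than its data allow. It does not use safety.

**Lemma B.1.** *For all large $t$ and all $\xi\in(0,1]$, we have $\bar{\mathbb P}\big(\|b_t-b(\theta_h^*)\|\le\xi/\sqrt t\big)\le C\sqrt\xi$.*

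*Proof.* Call this event $A(h)$, and let $k=\lceil\xi^{-1/2}\rceil$. Fix a unit vector $v$. For $h\in\mathbb B_{3\epsilon/2}$ and $1\le i\le k$, set $h_i=h+iC_2\xi v/\sqrt t$. For large $t$, these shifts have length at most $\epsilon/2$. For a large constant $C_2$, the bi-Lipschitz property makes the events $A(h_i)$ disjoint.

Each sample adds at most $C\|h_i-h\|^2$ to the Kullback–Leibler divergence between runs in $P_{h_i}$ and $P_h$. Pinsker's inequality then gives $\sum_i\mathbb P_{h_i}(A(h_i))\le1+Ck^2\xi$. Integrate over $h\in\mathbb B_{3\epsilon/2}$. Each shifted ball contains $\mathbb B_\epsilon$, so $k\,\bar{\mathbb P}(A(h))\le(3/2)^d(1+Ck^2\xi)$. ∎

With (4), this gives $\bar{\mathbb E}[\Delta_t]\ge c/t$, and hence the lower bound in the first row of the table.

The second lemma says that safe moves need a large margin at most time scales. Let $q=1+\eta$. We consider the *cells* $I_j=(q^{j-1},q^j]$ contained in $[n^\eta,n-1]$, and define

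$$\mathcal C_j=\{h'\in\mathbb R^d:L_{h'}(\vartheta_{t+1})\le L_{h'}(\vartheta_t)\text{ for all }t\le q^j\},\qquad r_j=(1-4\eta)\sqrt{2\ell/q^j}.$$

The sets $\mathcal C_j$ are polyhedra that decrease with $j$. Each is determined by the first $\lfloor q^j\rfloor$ samples and the learner's randomness. Call cell $j$ *good* if $\mathcal C_j$ contains the ball of radius $r_j$ around the true $h$, and *bad* otherwise. For $t$ in a good cell $j$,

$$\Delta_t-\Delta_{t+1}\ge r_j\|b_t-b_{t+1}\|.\tag{7}$$

**Lemma B.2.** *Let $\mathcal G=\mathcal M\cap\{R_n\le\log^3n\}$, and let $N_{\rm bad}$ be the number of bad cells. Every safe learner, proper or not, satisfies $\bar{\mathbb E}[\mathbf 1_{\mathcal G}N_{\rm bad}]\le C_\eta(\log n)/\ell$ for large $n$.*

*Proof.* **Step: Events with bounded overlap.** For $h'\in\mathbb B_{2\epsilon}$, let

$$F_j(h')=\{\eta r_j\le\operatorname{dist}(h',\mathcal C_j)\le2r_j\}.$$

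On this event the run is not monotone in $P_{h'}$. The distance is nondecreasing in $j$, so if $F_i(h')$ and $F_j(h')$ both occur with $i<j$, then $\eta r_i\le2r_j$. This bounds $j-i$ in terms of $\eta$. Safety therefore gives

$$\sum_j\mathbb P_{h'}(F_j(h'))\le C_\eta\delta.\tag{8}$$

**Step: Crossing a nearby face.** Fix a finite set $V$ of unit vectors such that every unit vector $u$ has $u^\top v\ge(1+\eta)/(1+2\eta)$ for some $v\in V$. On $\mathcal M$, we have $h\in\mathcal C_j$. If cell $j$ is bad, one of the half-spaces defining $\mathcal C_j$ has its boundary within $r_j$ of $h$. Choose $v$ for its outer normal. Then

$$h'=h+(1+2\eta)r_jv$$

lies at least $\eta r_j$ outside this half-space and within $2r_j$ of $h$. Thus $F_j(h')$ occurs.

**Step: Change of measure.** Fix $h$, $j$ and $v$, with $h'$ as above. Since $r_j\to0$ uniformly, $h'\in\mathbb B_{2\epsilon}$. Write $\psi_t$ for the value of $\psi$ at sample $t$. The log-likelihood ratio of $P_h$ to $P_{h'}$ up to time $q^j$ is

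$$\Lambda=-\sum_{t\le q^j}\log(1+X_t),\qquad X_t=\frac{(h'-h)^\top\psi_t}{1+h^\top\psi_t}.$$

Under $P_h$, the $X_t$ are martingale differences bounded by $Cr_j$. On $\mathcal G$, we have $\sum_{t\le q^j}\sqrt{\Delta_t}\le\sqrt{q^jR_n}=o(q^j)$. By a second-order expansion and (4), the conditional means of the terms of $\Lambda$ then sum to at most

$$\tfrac12(1+2\eta)^2r_j^2q^j\,(1+C\epsilon+o(1))\le(1-2\eta)\ell.$$

The martingale part of $\Lambda$ has variance at most $Cr_j^2q^j\le C\ell$. Chebyshev's inequality gives $\mathbb P_h(\mathcal G,\ \Lambda>(1-\eta)\ell)\le C_\eta/\ell$, and so

$$\mathbb P_h(\mathcal G\cap F_j(h'))\le e^{(1-\eta)\ell}\,\mathbb P_{h'}(F_j(h'))+C_\eta/\ell.$$

Average over $h$, change variables by the translation $h\mapsto h'$, and sum over $j$ and $v$. By (8),

$$\bar{\mathbb E}[\mathbf 1_{\mathcal G}N_{\rm bad}]\le C_\eta\,\delta e^{(1-\eta)\ell}+C_\eta(\log n)/\ell.$$

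Since $\delta e^\ell=\log n$, the lemma follows. ∎

By Markov's inequality, after discarding an event of probability $o(1)$, we may assume on $\mathcal G$ that

$$N_{\rm bad}\le\ell^{-3/4}\log n.\tag{9}$$

### B.3 Proof of Propositions 5.1 and 5.2

**Step: The cost of one move.** Let $A=4\kappa\ell$. On $\mathcal G$, we have $\Delta_t\le R_n/t\to0$ uniformly for $t\ge n^\eta$, so (5) applies at these times. Also, $r_j\ge(1-5\eta)\sqrt{2\ell/t}$ for $t\in I_j$. By (5) and (7), every time $t$ in a good cell with $\vartheta_{t+1}\ne\vartheta_t$ satisfies

$$\sqrt{t\Delta_t}+\sqrt{t\Delta_{t+1}}\ge(1-6\eta)\sqrt A.\tag{10}$$

**Step: Typical times.** Take $\eta=\zeta/100$, and work on $\mathcal M\cap\{R_n\le AK_n\}$, which is contained in $\mathcal G$ for large $n$. Give each integer $t$ in the union of the cells the weight $1/t$. The total weight is $(1-\eta+o(1))\log n$. Call $t$ *typical* if

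$$\ell^{-\eta}\le t\Delta_t\le\eta^2A.$$

Times that violate the upper inequality have weight at most $R_n/(\eta^2A)=o(\log n)$. By Lemma B.1 and (4), times that violate the lower one have expected weight at most $C\ell^{-\eta/4}\log n$. Outside an event of probability $o(1)$, typical times therefore have weight $(1-\eta-o(1))\log n$.

**Step: Counting moves.** Split the union of the cells into *stints*, the maximal intervals on which the model is constant. Within a stint, $t\Delta_t$ is proportional to $t$, so its typical times have weight at most

$$1+\log(\eta^2A\ell^\eta)=(1+\eta+o(1))\log\ell.$$

Among the stints opened by moves in a given bad cell, all but the last lie inside that cell. Together they carry typical weight $O(\log\ell)$. By (9), the first stint and all stints opened in bad cells carry typical weight $o(\log n)$. Hence at least

$$\frac{1-\eta-o(1)}{1+\eta}\,K_n$$

stints contain a typical time and are opened by a move in a good cell.

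If such a move occurs at time $t$, then $t\Delta_{t+1}\le\eta^2A$, and (10) gives $t\Delta_t\ge(1-7\eta)^2A$. The move contributes at least $(1-14\eta)A$ to (6). Thus

$$R_n\ge(1-16\eta-o(1))AK_n>(1-\zeta)AK_n,$$

which proves Proposition 5.1. ∎

**Step: Frequent moves.** Take $\eta=1/100$. The event in Proposition 5.2 is contained in $\mathcal G$ for large $n$. By (9), all but $o(\log n)$ of the intervals counted by $S_n$ contain a move in a good cell. If this move occurs at $t\in(2^{k-1},2^k]$, then (10) and monotonicity give $t\Delta_t\ge(1-6\eta)^2\kappa\ell$. The regret over $(2^{k-2},2^{k-1}]$ is then at least $t\Delta_t/4\ge0.22\,\kappa\ell$. These intervals are disjoint, so $R_n\ge(0.22\,a-o(1))\kappa\ell\log n$, which proves Proposition 5.2. ∎

### B.4 Proof of Proposition 5.3

Take $\eta=1/100$, and work on $\mathcal M\cap\{R_n\le\sqrt\ell\log n\}\subset\mathcal G$. Let $J$ be the index of the last cell. Put $t_j=\lfloor q^{j-1}\rfloor+1$ and $u_j=q^{j/2}\|b_{t_j}-b(\theta_h^*)\|$. For a good cell, (7) and the triangle inequality give

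$$\sum_{t\in I_j}t(\Delta_t-\Delta_{t+1})\ge q^{j-1}r_j\|b_{t_j}-b_{t_{j+1}}\|\ge\sqrt\ell\,\big(u_j-q^{-1/2}u_{j+1}\big).$$

Summing over good cells and using (6),

$$\frac{R_n}{\sqrt\ell}\ge(1-q^{-1/2})\sum_ju_j-u_{J+1}-\sum_{j\text{ bad}}u_j.\tag{11}$$

By (4) and monotonicity, $u_j^2\le C_\eta\sum_{t\in I_{j-1}}\Delta_t$. The squares $u_j^2$, including $u_{J+1}^2$, therefore sum to at most $C_\eta R_n$. By Cauchy–Schwarz, (9) and $\ell=O(\log n)$, the two subtracted terms in (11) total at most

$$C_\eta\sqrt{(N_{\rm bad}+1)R_n}=o(\log n).$$

By Lemma B.1 and Markov's inequality, there is a constant $\xi>0$ such that, with probability at least $3/4$, at least half of the $u_j$ exceed $\xi$. Since $\bar{\mathbb P}(\mathcal M)\ge1/2$, with probability at least $1/4-o(1)$ either $R_n>\sqrt\ell\log n$ or (11) gives $R_n\ge c\sqrt\ell\log n$. Taking expectations concludes the proof. ∎
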